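\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{One Prior for All Sample Sizes:\\ Adaptive Posterior Contraction in General Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether Bayesian learning can adapt to unknown regularity as well as any other method, when the prior is chosen before the sample size is known. We show that it can. Consider an i.i.d.\ model that is a countable union of totally bounded classes of densities, a metric loss with closed balls, and an estimator whose risk decays regularly, at a rate that may depend on the parameter. Then a single proper prior on the closure of the model has a posterior that contracts at this parameter-dependent rate, uniformly on each class and with no extra logarithmic factor. No Kullback--Leibler condition or exponentially powerful test is assumed. For i.i.d.\ data, and with the usual definition of a contraction rate, this answers the question of Hoffmann, Rousseau and Schmidt-Hieber on generic adaptive priors. We also show that the conclusion fails if the estimator attains its rate only in probability, or if the rate is allowed to stall.
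\end{abstract}

\tableofcontents

\section{Introduction}

A Bayesian learner chooses a prior once and updates it as data arrive. One reason for the popularity of this approach is that it often adapts: the posterior concentrates faster when the truth is smooth or otherwise simple, without being told so. Theorems of this kind have been proved for many particular priors and models \citep{ghosal2017}. Most of them concern losses comparable to the Hellinger distance.

The frequentist theory of adaptation reaches much further. Methods in the tradition of \citet{lepski1990} give optimal adaptive estimators for the supremum norm, for functionals and for inverse problems. \citet[Question~(I)]{hoffmann2015} asked whether posteriors can keep up: given an experiment and a loss, is there a generic construction of a prior that attains the minimax rate, and can it be made adaptive? They gave sufficient conditions for a sieve prior that changes with the sample size, and verified them in white noise and density estimation.

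In this paper, we answer the question for i.i.d.\ data with a prior that does not depend on the sample size. Our contributions are as follows.
\begin{itemize}
\item Every regular, parameter-dependent rate that bounds the risk of some estimator is the contraction rate of one fixed prior (Theorem~\ref{thm:main}). Any positive moment of the loss will do as the risk, and the model need not be compact. Polynomial and logarithmic adaptive minimax rates therefore transfer to posteriors (Corollary~\ref{cor:adapt}).
\item Neither the moment bound nor the steady decay of the rate can be dropped, even in a compact one-parameter model (Proposition~\ref{prop:sharp}).
\end{itemize}

The proof starts from the fact that, on average over the prior, a posterior sample is as close to any estimator as the truth is. We strengthen this to a statement about one parameter: every finitely supported prior has a support point at which the posterior keeps up with the estimator at \emph{all} sample sizes. A fixed-point argument then finds a prior for which every parameter has this property. Earlier results, and the origins of the techniques, are discussed in Section~\ref{sec:related}.

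\section{Notations and Preliminary}

Let $(\mathcal X,\nu)$ be a probability space, and let $\Theta$ be a closed separable subset of $L^1(\nu)$ consisting of probability densities. Topological notions on $\Theta$, and $\dist$, refer to the $L^1$ norm. We write $p_\theta(x)$ for a jointly measurable version of the density $\theta$. Under $P_\theta$, the observations $X_1,X_2,\dots$ are i.i.d.\ with this density. Put $X^n=(X_1,\dots,X_n)$ and $\|F\|_{\theta,p}=(E_\theta|F|^p)^{1/p}$.

A prior is a Borel probability measure $\pi$ on $\Theta$. We write
\[
m_\pi(X^n;B)=\int_B\prod_{i=1}^n p_\vartheta(X_i)\,\pi(d\vartheta),\qquad
m_\pi(X^n)=m_\pi(X^n;\Theta),
\]
with $m_\pi(X^0)=1$. When $0<m_\pi(X^n)<\infty$, the posterior is $\Pi(B\mid X^n)=m_\pi(X^n;B)/m_\pi(X^n)$.

The loss $d$ is a pseudometric, with values in $[0,\infty]$, on a set that contains $\Theta$ and in which the estimators take values. This includes the estimation of a functional of $\theta$. Distances between two estimators, and between an estimator and a parameter, are assumed measurable. Let $B(\theta,\rho)=\{\vartheta\in\Theta:d(\vartheta,\theta)\le\rho\}$.

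\subsection{Contraction rates}

We use the standard definition \citep[Chapter~8]{ghosal2017}, in its uniform form.

\begin{definition}\label{def:contract}
The posterior contracts at rate $\epsilon_n(\theta)$ uniformly on $\mathcal F\subset\Theta$ if, for every $M_n\to\infty$,
\[
\sup_{\theta\in\mathcal F}E_\theta\,\Pi\big(\vartheta:d(\vartheta,\theta)>M_n\epsilon_n(\theta)\mid X^n\big)\to0 .
\]
\end{definition}

\subsection{Two classical tools}

The first tool follows from Brouwer's theorem, as in \citet{nash1951}.

\begin{lemma}[Equilibrium]\label{lem:nash}
Let $F$ be finite. For each $\theta\in F$, let $h(\theta,\cdot)$ be a continuous real function on the probability simplex over $F$. Then some $\pi$ is supported on the maximizers of $h(\cdot,\pi)$.
\end{lemma}

\begin{lemma}[\citealp{yatracos1985}]\label{lem:yatracos}
If $\mathcal F\subset\Theta$ is totally bounded and $\delta>0$, then for all large $n$ there is an estimator $\hat p(X^n)$ with finitely many values such that $P_\theta(\|\hat p-p_\theta\|_1>\delta)\le1/8$ for all $\theta\in\mathcal F$.
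\end{lemma}

\section{Adaptation with a fixed prior}

\subsection{The main result}

We make three assumptions, on the model, the rate and the estimator.
\begin{itemize}
\item[(A1)] $K=\bigcup_qK_q$, where $K_1\subset K_2\subset\cdots$ are nonempty totally bounded subsets of $\Theta$. The ball $B(\theta,\rho)$ is closed for every $\theta\in K$ and $\rho>0$.
\item[(A2)] There are positive integers $n_0,n_1,\dots$ with $n_{k+1}\ge2n_k$, constants $0<b\le a$, and functions $r_k:K\to(0,\infty)$ such that
\[
r_0(\theta)\ge1,\qquad 2^{-a}\le\frac{r_{k+1}(\theta)}{r_k(\theta)}\le2^{-b}\qquad\text{for all }\theta\in K,\ k\ge0.
\]
\item[(A3)] There are $p>0$ and estimators $T_k=T_k(X^{n_k})$ with $\|d(T_k,\theta)\|_{\theta,p}\le r_k(\theta)$ for all $\theta\in K$ and $k\ge0$.
\end{itemize}
The functions $r_k$ need not be bounded, continuous or even measurable. The rates of two parameters may cross infinitely often.

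\begin{theorem}\label{thm:main}
Under (A1)--(A3), there are a prior $\pi$ on $\Theta$ and integers $0=\kappa_1\le\kappa_2\le\cdots$ with the following property. For every $q$ and $\theta\in K_q$, the posterior is $P_\theta$-almost surely defined for all $n$, and
\[
E_\theta\,\Pi\big(\vartheta:d(\vartheta,\theta)>M\,r_k(\theta)\mid X^n\big)\le C M^{-c}
\]
whenever $k>\kappa_q$, $n_{k-1}\le n\le n_k$ and $M\ge1$. The constants $C,c>0$ depend only on $a$, $b$ and $p$.
\end{theorem}

If $K$ is itself totally bounded, we may take $K_1=K$. The bound then holds at every $n\ge n_0$, with constants that do not depend on the model. The proof occupies Section~\ref{sec:proof}.

\subsection{Adaptive minimax rates}

Adaptation is usually stated for a family of classes. In this form the theorem reads as follows.

\begin{corollary}\label{cor:adapt}
Assume (A1). Let $K$ be the union of classes $\mathcal F_\beta$, $\beta\in I$, each contained in some $K_q$. Suppose that one sequence of estimators $\hat\theta_n$ satisfies, for some $p>0$,
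\[
\sup_{\theta\in\mathcal F_\beta}\|d(\hat\theta_n,\theta)\|_{\theta,p}\le C_\beta\,\epsilon_n(\beta)\qquad\text{for all }n\ge1,\ \beta\in I.
\]
Suppose that either
\begin{enumerate}
\item[(i)] $\epsilon_n(\beta)=n^{-\alpha(\beta)}(\log en)^{\omega(\beta)}$ for all $\beta$, with arbitrary real $\omega(\beta)$, or
\item[(ii)] $\epsilon_n(\beta)=(\log en)^{-\alpha(\beta)}$ for all $\beta$,
\end{enumerate}
where $0<\alpha_1\le\alpha(\beta)\le\alpha_2<\infty$. Then there is one prior, depending on neither $n$ nor $\beta$, whose posterior contracts at rate $\epsilon_n(\beta)$ uniformly on $\mathcal F_\beta$ for every $\beta$.
\end{corollary}

\begin{proof}
Take $n_k=2^k$ in case (i) and $n_k=2^{2^k}$ in case (ii). Put $a=2\alpha_2$ and $b=\alpha_1/2$. In both cases $\epsilon_{n_{k+1}}(\beta)/\epsilon_{n_k}(\beta)\to2^{-\alpha(\beta)}$. By changing finitely many terms of $\epsilon_{n_k}(\beta)$ and multiplying by a constant, we obtain a sequence $\rho_k(\beta)\ge C_\beta\epsilon_{n_k}(\beta)$ that obeys the inequalities in (A2). It also satisfies $\rho_k(\beta)\le C'_\beta\epsilon_n(\beta)$ for $n_{k-1}\le n\le n_k$. The inequalities in (A2) and (A3) are preserved by infima. Hence Theorem~\ref{thm:main} applies with $T_k=\hat\theta_{n_k}$ and $r_k(\theta)=\inf\{\rho_k(\beta):\theta\in\mathcal F_\beta\}$.
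\end{proof}

\paragraph{Density estimation in the supremum norm.}
Let $\Theta$ consist of all Lebesgue densities on $\mathbb R$. This fits our setting after dividing by a fixed positive density. Let $d$ be the essential supremum distance between Lebesgue densities, whose balls are closed in $L^1$. Let $\mathcal H(\beta,L)$ be the densities supported in $[-L,L]$ with $\beta$-H\"older norm at most $L$, and fix $0<\beta_1<\beta_2$. There is a single estimator whose expected loss on $\mathcal H(\beta,L)$ is at most $C(\beta,L)(\log(en)/n)^{\beta/(2\beta+1)}$, for all $\beta\in[\beta_1,\beta_2]$ and all $L$ \citep{gine2010,lepski2013}.

The classes $\mathcal H(\beta_1,q)$ are totally bounded by the Arzel\`a--Ascoli theorem, and each $\mathcal H(\beta,L)$ lies in one of them. So one fixed prior contracts at the minimax rate $(\log n/n)^{\beta/(2\beta+1)}$ on all these classes. The smoothness may be below $1/2$, the radius and the support are unknown, and the densities may vanish.

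\paragraph{Privacy.}
If $|\log p_\theta(x)|\le B$ for all $\theta\in\Theta$ and all $x$, then one posterior sample is $4B$-differentially private under any prior \citep[Theorem~4]{wang2015}. In such models, one sample from the posterior of Corollary~\ref{cor:adapt} is private at every sample size and attains the non-private adaptive rate in probability.

\subsection{Limits of a fixed prior}

One might hope to replace the moment in (A3) by a bound in probability, or to allow $b=0$ in (A2). A single Hodges-type example rules out both.

\begin{proposition}\label{prop:sharp}
Let $P_\theta$ be uniform on $[\theta,1]$, with $\theta$ in the compact set $\Theta=K=\{0\}\cup\{2^{-t}:t\ge1\}$. For each of the following conditions there are a loss satisfying (A1), estimators $\hat\theta_n$ and rates $\epsilon_n(\theta)$ that meet the condition, while no prior contracts at rate $\epsilon_n(\theta)$ uniformly on $\Theta$. Here $n_k=2^k$ and $r_k=\epsilon_{n_k}$.
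\begin{enumerate}
\item[(i)] (A2) holds and $\sup_\theta P_\theta(d(\hat\theta_n,\theta)>\epsilon_n(\theta))\to0$.
\item[(ii)] (A3) holds with $p=1$, (A2) holds with $a=1$ and $b=0$, and $\epsilon_n(\theta)\to0$ for every $\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $I_n=[0,n^{-3/2}]$. For large $n$, let $\theta_n$ be the largest element of $\Theta$ not exceeding $(\log\log n)/(8n)$. We first show that no prior satisfies both
\begin{equation}\label{eq:both}
E_0\,\Pi(I_n\mid X^n)\to1\qquad\text{and}\qquad E_{\theta_n}\Pi(I_n\mid X^n)\to0 .
\end{equation}
Suppose that $\pi$ does. Put $F(x)=\pi([0,x])$ and $V=\min_{i\le n}X_i$. The likelihood is $(1-\vartheta)^{-n}\ind\{\vartheta\le V\}$, and $1\le(1-\vartheta)^{-n}\le e^{2n\vartheta}$.

Under $P_0$, the event $V\ge1/n$ has probability at least $1/4$ for $n\ge2$. On this event $\Pi(I_n\mid X^n)\le e^2F(n^{-3/2})/F(1/n)$. Hence, for large $n$,
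\begin{equation}\label{eq:flat}
F(n^{-3/2})\ge F(1/n)/10>0 .
\end{equation}
Under $P_{\theta_n}$, we have $1/n\le V\le2\theta_n$ with probability tending to one. On this event
\[
\Pi(I_n\mid X^n)\ge\frac{F(1/n)/10}{e^2F(1/n)+\sqrt{\log n}\,\big(F(2\theta_n)-F(1/n)\big)} .
\]
Therefore $F(2\theta_n)\ge(1+(\log n)^{-1/2})F(1/n)$ for all large $n$. For large $N$, let $g=\lceil\log N\rceil$ and $J=\lfloor\log N/(2\log g)\rfloor$. Apply the last inequality at $n=Ng,\dots,Ng^J$, where $n\le N^{3/2}$ and $2\theta_n\le g/n$. This gives
\[
F(1/N)\ge\big(1+(2\log N)^{-1/2}\big)^JF(N^{-3/2}).
\]
The factor tends to infinity, which contradicts \eqref{eq:flat}.

Now put $h_n=\sqrt{\log\log(n+15)}$. Let $\hat\theta_n$ be the largest element of $\Theta$ not exceeding $V$ if $V>h_n/n$, and let it be $0$ otherwise. Then $P_0(\hat\theta_n\ne0)\le e^{-h_n}$. For $\theta>h_n/n$, we have $P_\theta(\hat\theta_n\ne\theta)\le e^{-n\theta}$. For $\theta\le h_n/n$, we have $P_\theta(|\hat\theta_n-\theta|>2h_n/n)\le e^{-h_n}$. So the two conditions are met by the following choices, where $\theta>0$ in the last column:
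\[
\begin{array}{llll}
\text{(i)}& d(\theta,\theta')=|\theta-\theta'|,&\epsilon_n(0)=n^{-2},&\epsilon_n(\theta)=2h_n/n;\\[2pt]
\text{(ii)}& d(\theta,\theta')=\ind\{\theta\ne\theta'\},&\epsilon_n(0)=3e^{-h_n},&\epsilon_n(\theta)=\min\{1,h_n/(n\theta)\}.
\end{array}
\]
In either case, uniform contraction with $M_n=\sqrt{h_n}$ would imply \eqref{eq:both}, because $n\theta_n$ is of order $h_n^2$.
\end{proof}

\section{From one good parameter to all parameters}\label{sec:proof}

We now prove Theorem~\ref{thm:main}. The main step is to find, for a given finitely supported prior, one support point that is good at every sample size. We discard bad parameters in stages. Discarded parameters still affect the posterior, so we only discard according to criteria that larger samples can check. Adaptation is an obstacle here, because $r_k(\theta)$ cannot in general be estimated. We deal with this by moving ahead to a sample size at which the error of the estimator shows up in the data.

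\paragraph{Normalization.}
Let $\sigma=\min\{1,p/16,1/(16a)\}$ and replace $(d,r_k)$ by $(d^\sigma,r_k^\sigma)$. The new loss is again a pseudometric with closed balls, and $(a,b,p)$ becomes $(\sigma a,\sigma b,p/\sigma)$. The theorem for the new loss implies the original one, with $c$ multiplied by $\sigma$. We may thus assume
\[
p=16,\qquad 0<b\le a=1/16 .
\]
Below, $C$ denotes a constant that depends only on $b$ and may change from line to line. Numbered constants are fixed and also depend only on $b$. Put
\[
\gamma=2^{-3/16},\qquad\Lambda=2^{b/2}.
\]

\paragraph{Block maxima.}
A statistic or event \emph{of level $k$} is one determined by $X^{n_k}$. For a statistic $F\ge0$ of level $k$, let $F^{[j]}$ be the maximum of $F$ over the first $2^j$ disjoint blocks of $n_k$ observations. It has level $k+j$. We have $\|F^{[j]}\|_{\theta,s}\le2^{j/s}\|F\|_{\theta,s}$ for $s\geq 1$. By independence and the inequality $1-x\le\log(1/x)$,
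\begin{equation}\label{eq:max}
P_\theta(F^{[j]}\le v)\ge\varepsilon\quad\Longrightarrow\quad P_\theta(F>v)\le2^{-j}\log(1/\varepsilon).
\end{equation}

\subsection{An observable surrogate for the risk}

Let $D_0=1$ and $D_k=d(T_{k-1},T_k)$ for $k\ge1$, regarded as a statistic of level $k$. Define
\[
Y_t=\max_{0\le j\le t}\gamma^jD_{t-j}^{[j]},\qquad
u_t(\theta)=\inf\{u:P_\theta(Y_t\le u)\ge1/96\}.
\]
Thus $Y_t$ has level $t$, and $P_\theta(Y_t<u_t(\theta))\le1/96\le P_\theta(Y_t\le u_t(\theta))$.

\begin{lemma}\label{lem:surrogate}
For $\theta\in K$, $t\ge0$ and $k\ge1$:
\begin{enumerate}
\item[(i)] $E_\theta Y_t\le Cr_t(\theta)$, $\ \gamma^t\le u_t(\theta)\le Cr_t(\theta)$, and $u_{t+1}(\theta)\ge\gamma u_t(\theta)$;
\item[(ii)] $\|d(T_{k-1},\theta)\|_{\theta,4}\le CR_k(\theta)$, where $R_k=\sum_{t\ge k}u_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the argument $\theta$. By (A2) and (A3), $\|D_k\|_{16}\le3r_k$ for all $k\ge0$. Hence
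\[
\gamma^j\|D_{t-j}^{[j]}\|_{16}\le2^{-3j/16}\cdot2^{j/16}\cdot3\cdot2^{j/16}r_t=3\cdot2^{-j/16}r_t .
\]
Summing over $j$ bounds $E_\theta Y_t$, and Markov's inequality then bounds $u_t$ from above. The other claims in (i) follow from $Y_0=1$ and $Y_{t+1}\ge\gamma Y_t$.

For (ii), put $v_j=\gamma^{-j}u_{k+j}$. Since $D_k^{[j]}\le\gamma^{-j}Y_{k+j}$, \eqref{eq:max} gives $P_\theta(D_k>v_j)\le2^{-j}\log96$. In particular, almost surely $D_k\le v_j$ for some $j$. By considering the first such $j$,
\[
D_k\le v_0+\sum_{j\ge0}v_{j+1}\ind\{D_k>v_j\}.
\]
As $\gamma^{-1}2^{-1/4}=2^{-1/16}$, this yields $\|D_k\|_4\le C\sum_{j\ge0}2^{-j/16}u_{k+j}$. Finally, $\|d(T_l,\theta)\|_4\le r_l\to0$, so the triangle inequality gives $\|d(T_{k-1},\theta)\|_4\le\sum_{l\ge k}\|D_l\|_4\le CR_k$.
\end{proof}

\subsection{A weighted Bayes inequality}

In this subsection and the next, $\pi$ is a finitely supported prior on $K$. Under $\P$, with expectation $\E$, we draw $\vartheta\sim\pi$ and then data from $P_\vartheta$. For a function $f$ on the support and a statistic $F$, write
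\[
\|f\|_\pi=\Big(\sum_\theta\pi(\theta)f(\theta)^2\Big)^{1/2},\qquad\overline F(\theta)=E_\theta F .
\]
For $k\ge1$, we measure the spread of the posterior by the level-$k$ statistic
\[
W_k=\max_{n_{k-1}\le n\le n_k}\int d(T_{k-1},\vartheta)\,\Pi(d\vartheta\mid X^n).
\]

\begin{definition}
A \emph{cut of level $s$} is a function $\chi(\theta)=(1-2P_\theta(A))_+$, where $A$ is an event of level $s$. Given cuts $\chi_0,\chi_1,\dots$, we write $G_i=\prod_{l=0}^i\chi_l^{12}$ and $G_{-1}=1$.
\end{definition}

The next lemma shows that parameters removed by an old cut have little effect on those that remain.

\begin{lemma}\label{lem:weighted}
Let $\chi_0,\dots,\chi_i$ be cuts of levels $s_0<\dots<s_i<k$. Then
\[
\|G_i\overline{W_k}\|_\pi\le C\|G_iR_k\|_\pi+C\sum_{l=0}^i8^{-(k-1-s_l)}\|G_{l-1}R_k\|_\pi .
\]
\end{lemma}

\begin{proof}
Let $A_l$ be the event that defines $\chi_l$, and put $j_l=k-1-s_l$. The first $n_{k-1}$ observations contain $2^{j_l}$ disjoint blocks of length $n_{s_l}$. Let $f_l$ be the fraction of these blocks on which $A_l$ occurs. Define
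\[
\tilde G(\theta)=\prod_{l=0}^i\max\{1-2P_\theta(A_l),\,2^{-j_l/4}\}^{12},\qquad
\hat G=\prod_{l=0}^i\max\{1-2f_l,\,2^{-j_l/4}\}^{12}.
\]
All factors are at most one. By considering the first $l$, if any, with $\chi_l(\theta)<2^{-j_l/4}$, we get
\begin{equation}\label{eq:soft}
G_i\le\tilde G\le G_i+\sum_{l=0}^i8^{-j_l}G_{l-1}.
\end{equation}

Put $\xi_l=2^{j_l/2}(f_l-P_\theta(A_l))$. The function $x\mapsto\log\max\{x,\zeta\}$ is $\zeta^{-1}$-Lipschitz, so
\[
|\log\hat G-\log\tilde G(\theta)|\le24\sum_{l=0}^i2^{-j_l/4}|\xi_l| .
\]
The $j_l$ are distinct nonnegative integers, so $\sum_l2^{-j_l/4}\le7$. Hoeffding's lemma gives $E_\theta e^{v|\xi_l|}\le2e^{v^2/8}$ for $v\geq 0$. By convexity of the exponential, for $|v|\le4$,
\begin{equation}\label{eq:ratio}
E_\theta\big(\hat G/\tilde G(\theta)\big)^v\le\max_lE_\theta\exp(4\cdot24\cdot7\,|\xi_l|)\le C .
\end{equation}

Since $\hat G$ is a function of $X^{n_{k-1}}$, for $n\ge n_{k-1}$ we have
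\[
\hat G\int d(T_{k-1},\vartheta)\,\Pi(d\vartheta\mid X^n)=\E\big[\hat G\,d(T_{k-1},\vartheta)\mid X^n\big].
\]
This is a martingale under $\P$. Doob's $L^2$ inequality, Cauchy--Schwarz, \eqref{eq:ratio} and Lemma~\ref{lem:surrogate}(ii) give
\[
\E\,\hat G^2W_k^2\le4\sum_\theta\pi(\theta)\|\hat G\|_{\theta,4}^2\|d(T_{k-1},\theta)\|_{\theta,4}^2\le C\|\tilde GR_k\|_\pi^2 .
\]
Cauchy--Schwarz and \eqref{eq:ratio} with $v=-2$ also give $(\tilde G(\theta)E_\theta W_k)^2\le CE_\theta\hat G^2W_k^2$. Averaging over $\pi$ shows that $\|\tilde G\,\overline{W_k}\|_\pi\le C\|\tilde GR_k\|_\pi$. Now apply \eqref{eq:soft}.
\end{proof}

\subsection{A parameter that is good at every sample size}

To take limits of priors later, we also need to keep the denominator of the posterior away from zero. Define
\[
H_k=\max_{0\le n\le n_k}m_\pi(X^n)^{-1/4},\qquad
S_{-1}=\max_{t\ge1}\Lambda^t\|u_t\|_\pi,\qquad
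w_k=W_k+16^{-k}S_{-1}H_k .
\]
By Lemma~\ref{lem:surrogate}(i) and (A2), $\Lambda^tu_t\to0$ on the finite support. So this maximum over $t$, and those below, are attained. We have $H_k\ge1$ and $S_{-1}\ge\gamma\ge1/2$.

Under $\P$, the process $1/m_\pi(X^n)$ is a nonnegative supermartingale that starts at one. Ville's inequality gives $\P(H_k^2>x)\le x^{-2}$. Hence
\begin{equation}\label{eq:H}
\|\overline{H_k}\|_\pi^2\le\E H_k^2\le2 .
\end{equation}

\begin{proposition}\label{prop:key}
Let $\chi_0$ be a cut of level $s_0$, and let $t_0\ge s_0$ be an integer such that
\begin{equation}\label{eq:start}
S_0:=\max_{t>t_0}\Lambda^t\|\chi_0^{12}u_t\|_\pi\ \ge\ 8^{s_0-t_0}S_{-1}.
\end{equation}
Then there is $\theta$ with $\pi(\theta)>0$ and $\chi_0(\theta)>0$ such that
\begin{equation}\label{eq:good}
P_\theta\big(w_k>C_116^jr_k(\theta)\big)\le2^{1-j}\qquad\text{for all }k>t_0,\ j\ge0 .
\end{equation}
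Condition \eqref{eq:start} always holds for $\chi_0\equiv1$ and $s_0=t_0=0$.
\end{proposition}

\begin{proof}
We construct integers $t_0<t_1<\cdots$ and, for $i\ge1$, cuts $\chi_i$ of level $s_i=t_i$, so that
\begin{equation}\label{eq:invariant}
S_i:=\max_{t>t_i}\Lambda^t\|G_iu_t\|_\pi\ \ge\ S_{i-1}/4\qquad(i\ge1).
\end{equation}
Suppose this has been done up to index $i\ge0$. Let $t_{i+1}$ attain the maximum that defines $S_i$.

\emph{Step 1: the spread at one level.} We claim that
\begin{equation}\label{eq:onelevel}
\|G_i\overline{w_k}\|_\pi\le C\Lambda^{-k}S_i\qquad\text{for all }k>t_i .
\end{equation}
For $-1\le l\le i$, the definition of $S_l$ gives $\|G_lR_k\|_\pi\le S_l\sum_{t\ge k}\Lambda^{-t}\le C\Lambda^{-k}S_l$. For $1\le l\le i$ we have $k-1-s_l\ge i-l$, so \eqref{eq:invariant} gives
\[
8^{-(k-1-s_l)}S_{l-1}\le8^{-(i-l)}4^{i-l+1}S_i=4\cdot2^{-(i-l)}S_i .
\]
For $l=0$ we use $k-1\ge t_0+i$ and \eqref{eq:start}:
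\[
8^{-(k-1-s_0)}S_{-1}\le8^{-i}S_0\le S_i .
\]
Lemma~\ref{lem:weighted} now yields $\|G_i\overline{W_k}\|_\pi\le C\Lambda^{-k}S_i$. The last display also implies $16^{-k}S_{-1}\le2^{-k}S_i\le\Lambda^{-k}S_i$. With \eqref{eq:H} and $G_i\le1$, this proves \eqref{eq:onelevel}.

\emph{Step 2: the requirements due at this stage.} Write $t=t_{i+1}$ and define the level-$t$ statistic
\[
Z_i=\max\big\{2^{-b(t-k-j)}16^{-j}w_k^{[j]}:\ k>t_0,\ j\ge0,\ t_i<k+j\le t\big\}.
\]
For a pair $(k,j)$ in this maximum, let $l\le i$ be such that $t_l<k\le t_{l+1}$. Then $i-l\le j$. This is clear if $l=i$, and otherwise $j>t_i-t_{l+1}\ge i-l-1$. Using $G_i\le G_l$, \eqref{eq:onelevel} at stage $l$, and \eqref{eq:invariant}, we obtain
\[
\|G_i\overline{w_k}\|_\pi\le C\Lambda^{-k}4^jS_i .
\]
Bound the maximum in $Z_i$ by a sum, use $E_\theta w_k^{[j]}\le2^jE_\theta w_k$, and put $s=k+j$. Since $2^b=\Lambda^2$ and $1<\Lambda<2$,
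\begin{equation}\label{eq:Z}
\|G_i\overline{Z_i}\|_\pi
\le CS_i\sum_{s\le t}\Lambda^{-2(t-s)}\Lambda^{-s}\sum_{j\ge0}(\Lambda/2)^j
\le C_2\Lambda^{-t}S_i=C_2\|G_iu_t\|_\pi .
\end{equation}
The final equality holds by the choice of $t$.

\emph{Step 3: the next cut.} Let $A_{i+1}=\{Z_i>96C_2Y_t\}$ and $\chi_{i+1}(\theta)=(1-2P_\theta(A_{i+1}))_+$. This is a cut of level $t$. By the definition of $u_t$ and Markov's inequality,
\[
P_\theta(A_{i+1})\le\frac1{96}+\frac{\overline{Z_i}(\theta)}{96C_2u_t(\theta)} .
\]
Since $(1-2x)_+^{12}\ge1-24x$ for $x\ge0$, it follows that
\[
\tfrac34G_iu_t\le G_{i+1}u_t+\frac{G_i\overline{Z_i}}{4C_2}.
\]
Taking norms and using \eqref{eq:Z} gives $\|G_{i+1}u_t\|_\pi\ge\frac12\|G_iu_t\|_\pi$. As $u_{t+1}\ge\gamma u_t\ge u_t/2$,
\[
S_{i+1}\ge\Lambda^{t+1}\|G_{i+1}u_{t+1}\|_\pi\ge S_i/4 .
\]
This completes the construction.

\emph{Step 4: a surviving parameter.} Every $S_i$ is positive. The sets $\{\theta:\pi(\theta)G_i(\theta)>0\}$ are therefore nonempty, finite and decreasing, and they have a common point $\theta$. For this point, $\chi_0(\theta)>0$ and $P_\theta(A_{i+1})<1/2$ for all $i\geq 0$.

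Given $k>t_0$ and $j\ge0$, choose $i$ with $t_i<k+j\le t=t_{i+1}$. By Lemma~\ref{lem:surrogate}(i), $Y_t\le Cr_t(\theta)$ with $P_\theta$-probability at least $3/4$. So with probability at least $1/4$, this bound holds and $A_{i+1}$ does not occur. In that case, by (A2),
\[
w_k^{[j]}\le16^j2^{b(t-k-j)}\cdot96C_2\cdot Cr_t(\theta)\le C_116^jr_{k+j}(\theta)\le C_116^jr_k(\theta).
\]
Now \eqref{eq:good} follows from \eqref{eq:max} and $\log4\le2$.
\end{proof}

\subsection{The fixed point}

We first turn \eqref{eq:good} into a condition that is closed under weak limits of priors. For $\theta\in K$, $k\ge1$, $n_{k-1}\le n\le n_k$, $j\ge0$ and any prior $\pi$ on $\Theta$, define
\begin{gather*}
B_{k,j}(\theta)=B\big(\theta,(C_1+2)32^jr_k(\theta)\big),\qquad
\eta_{k,j}(\theta)=2^{-j}\big(2C_116^{j+k}r_k(\theta)\big)^{-4},\\
\Psi_{k,n,j}(\theta,\pi)=E_\theta\,\frac{m_\pi(X^n;B_{k,j}(\theta))}{m_\pi(X^n)+\eta_{k,j}(\theta)} .
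\end{gather*}

\begin{lemma}\label{lem:closed}
(i) If $\pi$ is finitely supported on $K$ and a support point $\theta$ satisfies \eqref{eq:good}, then $\Psi_{k,n,j}(\theta,\pi)\ge1-5\cdot2^{-j}$ whenever $k>t_0$.

(ii) The map $\pi\mapsto\Psi_{k,n,j}(\theta,\pi)$ is weakly upper semicontinuous. It is continuous on the simplex over any finite subset of $K$.
\end{lemma}

\begin{proof}
(i) Outside an event of probability at most $3\cdot2^{-j}$, we have both $w_k\le C_116^jr_k(\theta)$ and $d(T_{k-1},\theta)\le2^{j+1}r_k(\theta)$. Suppose that both hold. By Markov's inequality, the posterior mass of $\{\vartheta:d(T_{k-1},\vartheta)>C_132^jr_k(\theta)\}$ is at most $2^{-j}$. Hence $\Pi(B_{k,j}(\theta)\mid X^n)\ge1-2^{-j}$. Moreover, $S_{-1}\ge1/2$ gives $H_k\le2C_116^{j+k}r_k(\theta)$, so $\eta_{k,j}(\theta)\le2^{-j}m_\pi(X^n)$. The ratio in $\Psi_{k,n,j}$ is thus at least $1-2\cdot2^{-j}$, and (i) follows.

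(ii) Let $\phi:\Theta\to[0,1]$ be continuous. The map $\vartheta\mapsto\phi(\vartheta)p_\vartheta^{\otimes n}$ is bounded and continuous into $L^1(\nu^n)$. By Skorokhod's representation theorem and dominated convergence, its integral with respect to $\pi$ is continuous from the weak topology to $L^1(\nu^n)$. Convergence in $L^1(\nu^n)$ implies convergence in $P_\theta$-probability. Consequently
\[
\pi\mapsto E_\theta\,\frac{\int\phi(\vartheta)p_\vartheta^{\otimes n}(X^n)\,\pi(d\vartheta)}{m_\pi(X^n)+\eta_{k,j}(\theta)}
\]
is weakly continuous, as the ratio lies in $[0,1]$. The indicator of the closed set $B_{k,j}(\theta)$ is a decreasing limit of such functions $\phi$. So $\Psi_{k,n,j}(\theta,\cdot)$ is an infimum of continuous functions. Continuity on a finite simplex follows from dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: a compact set of priors.} Set $\delta_1=1$. Given $\delta_q$, apply Lemma~\ref{lem:yatracos} to $K_{q+1}$ with accuracy $\delta_q/4$, at a sample size $n_{\ell_q}$. Let $V_q$ be the event $\{\dist(\hat p,K_q)\le\delta_q/4\}$, which has level $\ell_q$. Then $P_\theta(V_q)\ge7/8$ for $\theta\in K_q$. Also $P_\theta(V_q)\le1/8$ for $\theta\in K_{q+1}$ with $\dist(\theta,K_q)>\delta_q/2$. Put
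\[
\delta_{q+1}=\min\{\delta_q/4,\ 1/(8n_{\ell_q})\},\qquad O_q=\{\theta\in\Theta:\dist(\theta,K_q)>\delta_q\}.
\]
Any $\theta\in O_q\setminus O_{q+1}$ lies within $2\delta_{q+1}$ of some $\theta'\in K_{q+1}$, and then $\dist(\theta',K_q)>\delta_q/2$. The laws of $n_{\ell_q}$ observations under $\theta$ and $\theta'$ differ by at most $1/8$ in total variation. Hence $P_\theta(V_q)\le1/4$. The cut $\chi^{(q)}(\theta)=(1-2P_\theta(V_q))_+$ therefore vanishes on $K_q$ and is at least $1/2$ on $O_q\setminus O_{q+1}$.

Let $\mathcal C$ be the set of priors with $\pi(O_q)\le2^{1-q}$ for all $q$. It is weakly closed, because each $O_q$ is open. For each $Q$, the set $\bigcap_{q\ge Q}(\Theta\setminus O_q)$ is closed and totally bounded in the complete space $\Theta$. It is thus compact, and every $\pi\in\mathcal C$ gives it mass at least $1-2^{2-Q}$. By Prokhorov's theorem, $\mathcal C$ is weakly compact.

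\emph{Step 2: the requirements.} Fix $\theta_*\in K_1$ and put $S_*=2^{12}C_1r_1(\theta_*)$. Let $\kappa_1=0$. Choose $\kappa_{q+1}\ge\max\{\kappa_q,\ell_q\}$ so large that
\begin{equation}\label{eq:kappa}
2^{-\kappa_{q+1}-13-q/2}\ge8^{\ell_q-\kappa_{q+1}}S_* .
\end{equation}
For $\theta\in K$, let $\kappa(\theta)=\kappa_q$ for the least $q$ with $\theta\in K_q$, and define
\[
\Delta(\theta,\pi)=\sum_{k>\kappa(\theta)}\ \sum_{n=n_{k-1}}^{n_k}\ \sum_{j\ge0}2^{-k-n-j}\big(1-5\cdot2^{-j}-\Psi_{k,n,j}(\theta,\pi)\big)_+ .
\]
By Lemma~\ref{lem:closed}(ii), $\Delta(\theta,\cdot)$ is lower semicontinuous, and continuous on finite simplices. We seek a prior with $\Delta(\theta,\pi)=0$ for every $\theta\in K$.

\emph{Step 3: finitely many parameters.} Let $F\subset K$ be finite with $\theta_*\in F$, and let $\tau>0$. By Lemma~\ref{lem:nash}, there is a prior $\pi$ on $F$ that is supported on the maximizers of
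\[
h(\theta,\pi)=\Delta(\theta,\pi)+\tau\ind\{\theta=\theta_*\}.
\]
The maximum is at least $\tau$, so
\begin{equation}\label{eq:sink}
\pi(\theta)>0\ \text{ and }\ \Delta(\theta,\pi)=0\quad\Longrightarrow\quad\theta=\theta_* .
\end{equation}
Apply Proposition~\ref{prop:key} with $\chi_0\equiv1$ and $s_0=t_0=0$. By Lemma~\ref{lem:closed}(i), the resulting support point has $\Delta=0$, so it is $\theta_*$. The maximum of $h$ therefore equals $\tau$, and $\Delta(\theta,\pi)\le\tau$ for all $\theta\in F$. Furthermore, $w_1\ge S_{-1}/16$ always holds. So \eqref{eq:good} at $\theta_*$, with $k=1$ and $j=2$, forces $S_{-1}\le S_*$.

We claim that $\pi\in\mathcal C$. Suppose that $\pi(O_q\setminus O_{q+1})>2^{-q}$ for some $q$. Take $\chi_0=\chi^{(q)}$, $s_0=\ell_q$ and $t_0=\kappa_{q+1}$. Since $u_t\ge2^{-t}$,
\[
S_0\ge2^{-t_0-1}\cdot2^{-12}\cdot2^{-q/2}.
\]
By \eqref{eq:kappa} and $S_{-1}\le S_*$, condition \eqref{eq:start} holds. Proposition~\ref{prop:key} gives a support point $\theta\notin K_q$ that satisfies \eqref{eq:good}. As $\kappa(\theta)\ge t_0$, Lemma~\ref{lem:closed}(i) shows that $\Delta(\theta,\pi)=0$. This contradicts \eqref{eq:sink}, because $\theta_*\in K_q$.

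Thus $\pi(O_q\setminus O_{q+1})\le2^{-q}$ for all $q$. Since $F\cap O_l$ is empty for large $l$, we get $\pi(O_q)\le\sum_{l\ge q}\pi(O_l\setminus O_{l+1})\le2^{1-q}$. This proves the claim.

\emph{Step 4: all parameters.} By Step 3, the closed sets $\{\pi\in\mathcal C:\Delta(\theta,\pi)\le\tau\}$, for $\theta\in K$ and $\tau>0$, have the finite intersection property. Since $\mathcal C$ is compact, they have a common element $\pi$. It satisfies
\[
\Psi_{k,n,j}(\theta,\pi)\ge1-5\cdot2^{-j}\qquad\text{for all }\theta\in K,\ k>\kappa(\theta),\ n_{k-1}\le n\le n_k,\ j\ge0.
\]
Letting $j\to\infty$ shows that $m_\pi(X^n)>0$ holds $P_\theta$-almost surely for all large $n$, and hence for all $n$. It is also almost surely finite, being a density. The ratio in $\Psi_{k,n,j}$ is at most $\Pi(B_{k,j}(\theta)\mid X^n)$. Given $M\ge C_1+2$, take the largest $j$ with $(C_1+2)32^j\le M$. Then
\[
E_\theta\,\Pi\big(\vartheta:d(\vartheta,\theta)>Mr_k(\theta)\mid X^n\big)\le5\cdot2^{-j}\le10\Big(\frac{C_1+2}{M}\Big)^{1/5}.
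\]
For smaller $M$, the right-hand side exceeds one.
\end{proof}

\subsection{Discussions and caveats}

\paragraph{The result is an existence theorem.}
The prior depends on the model, the loss and the rate function. We give no efficient way to compute it or to sample from its posterior, and the constants are very large. The theorem shows that, under (A1)--(A3), a suboptimal contraction rate can always be repaired by changing the prior.

\paragraph{The sense of contraction.}
\citet{hoffmann2015} use a constant multiple of the rate where Definition~\ref{def:contract} has an arbitrarily slow $M_n\to\infty$. A constant multiple cannot work in our generality, since it already fails for a normal mean at rate $n^{-1/2}$. Also, our exponent $c$ is smaller than $p$. We therefore do not claim that the posterior matches the $p$-th moment of the estimator's loss.

\paragraph{The range of adaptation.}
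Assumption (A2) requires one $b>0$ for all parameters. For H\"older classes, this means that the smoothness is bounded away from zero. Proposition~\ref{prop:sharp}(ii) shows that some condition of this kind is needed, though not that ours is the weakest one.

\section{Related work}\label{sec:related}

The general theory of \citet{ghosal2000} derives contraction from prior mass in Kullback--Leibler neighborhoods and from exponentially powerful tests. It gives optimal Hellinger rates for priors built on bracketing nets, and it extends to adaptation \citep{ghosal2008}. \citet{gao2016} obtain exact adaptive rates over Sobolev and Besov classes with an explicit prior that does not depend on $n$, again for losses suited to this testing approach.

For other losses, the closest work is \citet{hoffmann2015}. They show why the testing approach can fail. Their generic upper bound, Theorem~4.1, concerns uniform priors on $n$-dependent sieves. It requires a suitable partition of the sieve, which they construct in white noise and in density estimation with smoothness above $1/2$. For adaptive density estimation in the supremum norm, \citet{castillo2021} treat smoothness at most one. \citet{naulet2022} obtains the minimax rate above smoothness $1/2$ and loses a logarithm otherwise. These priors are explicit, which ours is not, but they are truncated at a resolution that depends on $n$. Theorem~\ref{thm:main} replaces such model-specific analysis by the existence of an estimator, and uses one prior throughout.

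Some general comparisons between posteriors and other procedures are known. \citet{ritov2014} prove that a uniformly $\sqrt n$-consistent estimator makes the posterior $\sqrt n$-consistent on a set of prior probability one. Our conclusion has no exceptional set, is uniform on each class, and allows the rate to vary with the parameter. \citet{ryabko2010} shows that a class of processes that can be predicted, in total variation or in expected average Kullback--Leibler divergence, can be predicted by a Bayesian mixture.

Several parts of our proof have precedents. Using a fixed point to turn a guarantee on average over the prior into a guarantee at every parameter is due to \citet{muller2016}. They applied it to the coverage of credible sets at one sample size, and \citet{duanmu2023} extended it to compact parameter spaces. The induction in Proposition~\ref{prop:key}, which keeps a fixed fraction at each of a lacunary sequence of scales, is in the spirit of \citet{peres2010}. Measuring error by comparing estimators at different scales goes back to \citet{lepski1990}. The requirement that one measure be well spread at all scales resembles the existence of doubling measures \citep{volberg1988}. Finally, the iterated logarithm in Proposition~\ref{prop:sharp} is the familiar cost of mixing over alternatives to a point null \citep{robbins1970}.

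\section{Conclusion and future work}

We showed that a Bayesian learner with i.i.d.\ data can commit to one prior and still adapt at the rate of any estimator whose risk decays regularly. The result holds for general metric losses and for countable unions of totally bounded classes. It becomes false if either the moment bound or the steady decay is removed.

Three questions remain. The first is whether the theorem extends to closed models that are not countable unions of totally bounded classes. The second is the best possible tail exponent $c$. The third is whether, for structured models, the fixed point can be replaced by a prior whose posterior can be sampled efficiently.

\end{document}
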